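# The Quorum Radius: Tight Communication Bounds for Decentralized Optimization with Bounded Gradient Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much communication a network needs under the assumptions of SQuARM-SGD: smooth non-convex objectives with $(G,B)$-bounded gradient dissimilarity. For $n$ nodes and target gradient norm $\varepsilon$, let $q=n(B^2-1+G^2/\varepsilon^2)$, and let $N$ be the iteration complexity of gradient descent. No communication is needed if $q\le 1/2$. Once $q$ exceeds a constant, the optimal number of rounds on the worst network with spectral gap $\delta$ is $\Theta(N\min\{q,n,\delta^{-1/2}\})$. Thus, data with $B^2-1$ of order $1/(n\sqrt\delta)$ can be as hard as unrelated data. On every individual graph, for $q\le n/2$, the cost of a gradient step is, up to a logarithm, the smallest radius of a ball containing about $q$ nodes. We obtain the exact order on rings, tori, and bounded-degree expanders. The lower bounds hold for randomized algorithms with any momentum, compression, and triggering rule.

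## 1 Introduction

In decentralized training, nodes hold their own data and exchange messages only with their neighbors. SQuARM-SGD, due to Singh, Data, George, and Diggavi [1], reduces this exchange through local momentum steps, compression, and event triggering. Its main guarantee assumes that the local gradients satisfy

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2,$$

where $f$ is the average objective. We ask how far any algorithm can reduce communication under this assumption.

The two extremes are understood. If $G=0$ and $B=1$, one node can solve the problem alone. If the objectives are unrelated, some networks with spectral gap $\delta$ require $\Omega(N/\sqrt\delta)$ rounds [4, 5, 6]. Here $N=L\Delta/\varepsilon^2$, where $L$ is the smoothness constant and $\Delta$ is the initial suboptimality. We show that the transition between these extremes depends on the geometry of the network.

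**Our contributions.** The relevant measure of dissimilarity is

$$q=n\left(B^2-1+\frac{G^2}{\varepsilon^2}\right).$$

At a point with $\|\nabla f\|\ge\varepsilon$, at most $q$ nodes can have zero gradient. Any $2q$ nodes turn out to form a *quorum*: they can solve the problem without the others. Let $r(s)$ be the smallest radius of a ball with at least $s$ nodes. For small $\varepsilon$ and $C\le q\le n/2$, we prove the following, where $c,C$ are constants.

| Network | Optimal number of rounds |
|---|---|
| Worst graph with small spectral gap $\delta$ | $\Theta(N\min\{q,\delta^{-1/2}\})$ |
| Ring | $\Theta(Nq)$ |
| Torus of fixed dimension $p$ | $\Theta(Nq^{1/p})$ |
| Bounded-degree expander | $\Theta(N)$ |
| Any graph | $\Omega(Nr(cq)/\log n)$ and $O(Nr(2q))$ |

On a ring, the topology used in the experiments of [1], similarity saves a factor of order $n/q$. On a bounded-degree expander, it saves at most a constant factor, even when $G=0$ and $B^2=1+C/n$. The bounds for rings, tori, and general graphs also hold for the total number of messages, which is the quantity that event triggering aims to reduce.

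**Related work.** The $(G,B)$ assumption appears in [2, 3], whose lower bounds concern particular algorithms. The network lower bounds of Sun and Hong [4], Lu and De Sa [5], and Yuan et al. [6] follow Scaman et al. [7] in splitting a chain function between two distant sets of nodes. A constant fraction of the nodes then cannot see the next link of the chain, so these instances do not address $q=o(n)$.

The closest published lower bound with gradient similarity that we know of is that of Patel et al. [8], for zero-respecting algorithms with a server. With gradient dissimilarity $\zeta$ and Hessian dissimilarity $\tau$, its communication term after $R$ rounds is $\min\{\zeta^2,\tau\Delta\}/R$. This has no network dependence, and it forces only a constant number of rounds when $\zeta\le\varepsilon$. Hessian similarity [9, 10] improves the condition number but leaves the network factor in place. Tyurin and Richtárik [11] treat general networks separately for identical and for unrelated objectives. Tyurin [12] shows limits of similarity in asynchronous optimization.

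Our proof uses the non-convex chain and random embedding method of Carmon et al. [13]. The idea of confining a perturbation to the front of a chain with smooth indicators comes from Arjevani et al. [14]. For general graphs we use the exponential-shift clustering of Miller et al. [15, 16]. The new ingredient is a chain whose links are random variables, revealed gradually according to a Lipschitz random field on the network.

**Paper organization.** Section 2 gives the model and two algorithms, and Section 3 states the results. Section 4 constructs the random field. Section 5 proves a general lower bound, from which Section 6 derives the main theorems. The appendices construct the graph partitions and analyze the algorithms.

## 2 Problem Setup and Algorithms

Let $\mathcal G$ be a connected undirected graph on $[n]$, with $n\ge2$ and maximum degree $D$. Write $\operatorname{dist}$ for graph distance and $\mathcal B(v,t)$ for the closed ball of radius $t$ around $v$. For real $s\le n$, define

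$$r(s)=\min\{t\in\mathbb Z_{\ge0}:\ |\mathcal B(v,t)|\ge s\text{ for some }v\}.$$

We say that $\mathcal G$ *has gap $\delta$* if some symmetric doubly stochastic matrix $W$, supported on the edges and the diagonal, satisfies $\|W-\frac1n\mathbf 1\mathbf 1^\top\|\le1-\delta$.

Node $i$ has a stochastic gradient oracle for $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1n\sum_if_i$. We assume $f(0)-\inf f\le\Delta$.

**Definition 1 (Decentralized algorithm).** An algorithm runs for $T$ iterations. In each iteration, every node queries its oracle at one point and may then send arbitrary messages to any of its neighbors. A node's decisions are measurable functions of its own history and a shared random seed. The output is a measurable function of the seed and all the histories. An iteration is called a *round* if at least one message is sent in it.

Messages have no size limit, silent iterations are free, and nodes may draw conclusions from silence. The definition covers SQuARM-SGD, including its use of the network average of the iterates as the output.

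### 2.1 Two Algorithms

Our upper bounds use variants of two standard methods. Both start at $0$ and estimate gradients with minibatches.

**Relay SGD.** This is an incremental method in the style of [17]. Fix a ball $Y$ of radius $r(2q)$ with $|Y|\ge2q$. At step $t$, a uniformly random node of $Y$ computes a gradient estimate $g^t$ at $x^t$ and sets $x^{t+1}=x^t-g^t/L$. It forwards $x^{t+1}$ along a shortest path to the next selected node. The output is a uniformly random iterate.

**Gradient tracking.** This is the method of [18] with accelerated gossip [7]. Let $P$ be symmetric, with $P\mathbf 1=\mathbf 1$ and $\|P-\frac1n\mathbf 1\mathbf 1^\top\|\le1/8$. Stack the local models as the rows of $X^t$, and their gradient estimates as the rows of $\nabla^t$. Set

$$X^{t+1}=P(X^t-Y^t/L),\qquad Y^{t+1}=P(Y^t+\nabla^{t+1}-\nabla^t),$$

with $Y^0=P^{\lceil\log_2(2+q)\rceil}\nabla^0$. The output is the network average at a uniformly random step.

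## 3 Main Results

We use Assumptions 1–3 of [1], with smoothness in the Lipschitz form used in its proofs.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** The oracles $g_i$ are unbiased and use independent samples. For all $x_1,\dots,x_n$,

$$\frac1n\sum_i\mathbb E\|g_i(x_i)-\nabla f_i(x_i)\|^2\le\sigma^2+\frac{M^2}{n}\sum_i\|\nabla f_i(x_i)\|^2.$$

**Assumption 3 (Bounded gradient dissimilarity).** For some $G\ge0$, $B\ge1$, and all $x$,

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2+(B^2-1)\|\nabla f(x)\|^2.$$

This is equivalent to the inequality in Section 1.

**Definition 2 (Complexity).** Fix the graph and all parameters except $d$. Consider families of algorithms, one for each $d$, with $T=e^{o(d)}$ and $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\varepsilon^2$ on every instance. Let $\mathsf R(\mathcal G)$ be the infimum over these families of the worst-case expected number of rounds, taken over all dimensions and instances. Define $\mathsf S(\mathcal G)$ in the same way for the total number of messages.

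Some limit on $T$ is needed, since otherwise a node could tabulate its objective and send the table. Our upper bounds use a value of $T$ independent of $d$. Our lower bounds hold even if the oracles return exact values and gradients. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### 3.1 Results in Terms of the Spectral Gap

**Theorem 1.** *Let $\kappa=\min\{q,n,\delta^{-1/2}\}$. There are absolute constants such that, if $\kappa\ge C$ and $N\ge C\log(n+q)$, then*

$$cN\kappa\ \le\ \max_{\mathcal G}\mathsf R(\mathcal G)\ \le\ CN\kappa,$$

*where the maximum is over $n$-node graphs with gap $\delta$. The lower bound holds on a graph of maximum degree three.*

### 3.2 Results for a Given Network

A graph has *doubling dimension* $p\ge1$ if, for every real $t>0$, each ball of radius $2t$ is covered by $2^p$ balls of radius $t$.

**Theorem 2.** *Let $q\le n/2$ and $N\ge C\log n$.*

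- **[Any graph]** *We have*
$$\frac{cN\,r(cq)}{\log(2+D+q)}\le\mathsf R(\mathcal G)\le\mathsf S(\mathcal G)\le16N\,r(2q).$$
- **[Doubling graphs]** *If $\mathcal G$ has doubling dimension $p$, then $\mathsf R(\mathcal G)\ge cN\,r(cq)$.*
- **[Bounded degree]** *If $q\ge C$, then $\mathsf R(\mathcal G)\ge cN/\log(D+1)$.*

*The constants depend only on $p$ in the second part, and are absolute in the others.*

Tori of fixed dimension $p$ with equal side lengths are doubling, and they have $r(s)=\Theta(s^{1/p})$ for $2\le s\le n$. This gives the ring and torus entries of the table.

On bounded-degree expanders, gradient tracking takes $O(N)$ rounds (Proposition 3), while $r(s)=\Theta(\log s)$. Hence both ends of the general bound on $\mathsf R$ are attained.

### 3.3 Effects of the Parameters on Communication

**A jump at constant $q$.** If $q\le1/2$, then $r(2q)=0$ and no message is needed. On a graph of bounded degree, increasing $q$ to a large constant raises the cost to $\Omega(N)$.

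**Limits of local steps and triggering.** SQuARM-SGD with $H$ local steps uses at most $T/H$ rounds. Take $G=0$, so that $\kappa$ does not depend on $\varepsilon$, and consider the graph of Theorem 1. Whenever $T/H\ge C\kappa\log(n+q)$, the worst-case error satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2=\Omega\!\left(\frac{L\Delta H\kappa}{T}\right).$$

This holds without noise, for every choice of step sizes, momentum, compressor, and thresholds. For $G=\sigma=0$, Theorem 1 of [1] gives the rate $O(\Delta/\sqrt{nT})$ after an initial period. In the range above, such a rate requires $T=\Omega(nL^2H^2\kappa^2)$.

**Remark 1 (Scope).** The average over nodes in Assumption 3 is essential. If each node satisfied the bound separately and $q\le n/2$, the argument of Appendix B would let one node work alone. Our hard instances are non-convex and have very large dimension. Our upper bounds do not optimize the number of samples or bits.

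## 4 Preliminaries

The network enters the lower bound through the following notion.

**Definition 3 (Sparse partition).** A random partition $\mathcal P$ of $[n]$ is *$(s,\mu,\Lambda)$-sparse*, with $\mu>0$, if every part has at most $s$ nodes and, for all $i$ and all real $t\ge0$,

$$\mathrm E\,\#\{Y\in\mathcal P:\operatorname{dist}(i,Y)\le t\}\le\Lambda2^{\mu t/2}.$$

**Proposition 1.** *Let $1<s\le n$.*

1. *Every graph has a $(1,\,2\log_2(D+1),\,1)$-sparse partition.*
2. *Every graph has an $(s,\,16\log_2(s(D+1))/r(s),\,2)$-sparse partition.*
3. *A graph of doubling dimension $p$ has an $(s,\,4p/r(s),\,6^p)$-sparse partition.*
4. *For each integer $1\le a\le n/10$, some $n$-node graph of maximum degree three has gap $c/a^2$ and a $(10a,\,4/a,\,3^5)$-sparse partition.*

The proof is in Appendix A.

**The depth field.** Fix a sparse partition and let $\bar\ell=\lceil\log_2n\rceil$. Given $\mathcal P$, assign its parts independent labels $J\in\{0,\dots,\bar\ell\}$, with $\Pr(J\ge\ell)=2^{-\ell}$ for $0\le\ell\le\bar\ell$. Let $J_i$ be the label of the part containing $i$. Define the *depth*

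$$h_i=\max_{j\in[n]}\bigl(J_j-\mu\operatorname{dist}(i,j)\bigr).$$

Let $\mathcal Z$ be the finite set of outcomes of the partition and labels that have positive probability. The symbols $\mathrm E$ and $\Pr$ refer to this space.

**Proposition 2.** *We have $0\le J_i\le h_i\le\bar\ell$, and $|h_i-h_j|\le\mu$ for neighbors $i,j$. For every real $a$ and every $u:\mathcal Z\to[0,1]$,*

$$\Pr(h_i\ge a)\le2\Lambda\,2^{-a},\tag{1}$$

$$\sum_{i=1}^n\mathrm E\bigl(\mathrm E[u\mid J_i]-\mathrm Eu\bigr)^2\le s/4.\tag{2}$$

*Proof.* The first claims follow from the definition. A union bound over the parts gives

$$\Pr(h_i\ge a)\le2^{-a}\,\mathrm E\sum_{Y\in\mathcal P}2^{-\mu\operatorname{dist}(i,Y)}\le2^{-a}\int_0^\infty(\mu\ln2)\,2^{-\mu t}\Lambda2^{\mu t/2}\,dt=2\Lambda2^{-a}.$$

For (2), put $\pi_i=\mathrm E[u\mid\mathcal P,J_i]-\mathrm E[u\mid\mathcal P]$, and condition on $\mathcal P$. Nodes in one part have the same $\pi_i$, namely the projection of $u$ onto the mean-zero functions of that part's label. These subspaces are orthogonal for different parts. Bessel's inequality therefore gives

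$$\sum_i\mathrm E[\pi_i^2\mid\mathcal P]\le s\operatorname{Var}(u\mid\mathcal P)\le s/4.$$

Since $J_i$ is independent of $\mathcal P$, we have $\mathrm E[\pi_i\mid J_i]=\mathrm E[u\mid J_i]-\mathrm Eu$. Jensen's inequality finishes the proof. ∎

**Technical challenges.** When $q\ll n$, almost all nodes see almost the correct gradient at every point. We therefore cannot hide a link of the chain from half the network. Yet every node must get stuck when it works alone.

We make each link a vector indexed by $\mathcal Z$, and hide from node $i$ only the coordinates where $h_i$ is large. By (1), they carry little mass. To uncover a given depth in one link, the node must exhibit a greater depth in the previous link. The hidden part thus grows along the chain until the node stalls. A round of communication recovers at most $\mu$ units of depth.

It remains to check Assumption 3 at every point, with a constant independent of the chain length. Inequality (2) does this: a mostly completed link can omit substantial hidden sets for only $O(s)$ nodes.

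## 5 A General Lower Bound

**Theorem 3.** *For every $\Lambda$ there are $c,C>0$ with the following property. If $\mathcal G$ has an $(s,\mu,\Lambda)$-sparse partition with $s\le c\min\{q,n\}$, and $N\ge C\log n$, then $\mathsf R(\mathcal G)\ge cN/\mu$.*

In this section, $c$ and $C$ depend only on $\Lambda$.

### 5.1 Constructing the Objectives

Fix three $C^\infty$ functions on $\mathbb R$:

- a nondecreasing $\Gamma$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- a nondecreasing $\varphi$ with values in $[0,6]$, such that $\varphi'=1$ on $[-2,2]$ and $\varphi'=0$ outside $[-3,3]$;
- a nonincreasing $w$, with $w=0$ on $[-1,\infty)$ and $w'=-1$ on $(-\infty,-2]$.

Since $\Gamma\ge0$ and $\Gamma''$ is bounded, we have $(\Gamma')^2\le C\Gamma$.

Let $\mathcal H$ be the Euclidean space of tuples $y=(y_1,\dots,y_m)$ of functions $y_k:\mathcal Z\to\mathbb R$, with $\|y\|^2=\sum_k\mathrm Ey_k^2$. Gradients are taken in this inner product. Put $u_0\equiv1$ and $u_k=\Gamma(y_k-1)$ for $k\ge1$. Let

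$$a_k=\mathrm Eu_k,\qquad g_k=\Gamma(4a_k-2).$$

Thus $a_k$ measures how much of link $k$ is complete. The reference objective is

$$F(y)=\sum_{k=1}^m\bigl(\mathrm Ew(y_k)-g_{k-1}\mathrm E\varphi(y_k)\bigr).$$

Fix a node $i$. The sets

$$A_{i,\ell}=\{\lceil h_i\rceil=\ell-1\},\qquad1\le\ell\le\bar\ell+1,$$

partition $\mathcal Z$, and (1) gives $\Pr(A_{i,\ell})\le C2^{-\ell}$.

Let $K_{i,\ell}=\{J_i=\ell\}$ for $\ell\ge1$, and $K_{i,\ell}=\mathcal Z$ for $\ell\le0$. Conditional expectations on the empty set $K_{i,\bar\ell+1}$ are defined to be zero. Note that

$$h_i\le\ell-1\ \text{ on }A_{i,\ell},\qquad h_i\ge\ell\ \text{ on }K_{i,\ell}.\tag{3}$$

For $0\le k<m$ and $1\le\ell\le\bar\ell+1$, define

$$e^i_{k,\ell}=a_m+\sum_{j=0}^{m-1-k}\mathrm E[u_{k+j}\mid K_{i,\ell-j}],$$

$$\Psi^i_{k,\ell}=g_k\,\bigl(1-\Gamma(4e^i_{k,\ell})\bigr)\,\mathrm E\bigl[\varphi(y_{k+1})\mathbf 1_{A_{i,\ell}}\bigr].$$

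The objective of node $i$ is $F_i=F+\sum_{k,\ell}\Psi^i_{k,\ell}$. Equivalently,

$$F_i=\sum_{k=1}^m\mathrm Ew(y_k)-\sum_{k,\ell}g_k\,\Gamma(4e^i_{k,\ell})\,\mathrm E\bigl[\varphi(y_{k+1})\mathbf 1_{A_{i,\ell}}\bigr].\tag{4}$$

These formulas give $F\ge-6m$, $0\le F_i-F\le6m$, and $F_i(0)\le0$.

### 5.2 Proof Outline of Theorem 3

We use four lemmas. The first says that the gradient stays large until the last link is reached.

**Lemma 1.** *The function $F$ is $C$-smooth and has bounded gradient. It satisfies $\langle\nabla F(y),y\rangle\ge-3\sqrt m\,\|\nabla F(y)\|$. If $a_m<1/4$, then $\|\nabla F(y)\|\ge1/2$.*

The second is the main estimate. Its constants do not depend on $m$, $n$, or $\mu$.

**Lemma 2.** *Each $F_i$ is $C$-smooth, and for every $y$,*

$$\sum_i\|\nabla F_i(y)-\nabla F(y)\|^2\le Cs\,\mathbf 1\{a_m<1/4\}.$$

The third identifies sets of coordinates that local computation cannot leave. Let

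$$\mathcal V_i(\tau)=\{(k,z)\in[m]\times\mathcal Z:\ k+h_i(z)\le\tau\},$$

and let $\Pi_{i,\tau}$ set all other coordinates to zero. By Proposition 2,

$$\mathcal V_j(\tau)\subseteq\mathcal V_i(\tau+\mu)\quad\text{for neighbors }i,j.\tag{5}$$

**Lemma 3.** *Let $\bar\ell\le\tau<m$. If $|y_k(z)|<1$ for all $(k,z)\notin\mathcal V_i(\tau)$, then $F_i(y)=F_i(\Pi_{i,\tau}y)$.*

The fourth embeds the construction in $\mathbb R^d$. Given a linear isometry $U:\mathcal H\to\mathbb R^d$ and a radius $\varrho$, put $\chi(x)=1-\Gamma(\|x\|/\varrho-2)$ and

$$\widetilde F_i(x)=\chi(x)F_i(U^\top x)+\tfrac12(\|x\|-\varrho)_+^2,\qquad f_i(x)=\frac{256\varepsilon^2L_1}{L}\,\widetilde F_i(\hat x),\tag{6}$$

where $\hat x=Lx/(16\varepsilon L_1)$. Call $x$ *unsolved* if $\|\hat x\|>2\varrho$ or $a_m(U^\top\hat x)<1/4$.

**Lemma 4.** *Under the hypotheses of Theorem 3, there are $L_1\le C$ and $\varrho$, independent of $d$ and $U$, such that the following holds for $m=\lfloor N/(1536L_1)\rfloor$. The functions (6) satisfy Assumptions 1 and 3, and $f(0)-\inf f\le\Delta$. At every unsolved point, $\|\nabla f\|\ge4\varepsilon$.*

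For a random $U$, Lemma 3 and (5) confine node $i$ to $\mathcal V_i(\bar\ell+\mu t)$ after $t$ rounds. Reaching link $m$ therefore takes about $m/\mu$ rounds. Section 5.7 makes this precise.

### 5.3 Proof of Lemma 1

Take a direction $v$ and put $v_0=0$. The second derivative of the $k$th summand of $F$ along $v$ has magnitude at most $C(\mathrm Ev_{k-1}^2+\mathrm Ev_k^2)$. Summing over $k$ proves smoothness.

The entry of $\nabla F$ at $(k,z)$ is

$$w'(y_k(z))-g_{k-1}\varphi'(y_k(z))-4\Gamma'(4a_k-2)\,\Gamma'(y_k(z)-1)\,\mathrm E\varphi(y_{k+1}),$$

with the last term absent for $k=m$. All three terms are bounded and nonpositive, and they vanish when $y_k(z)>3$. Hence the gradient is bounded, and Cauchy–Schwarz gives the inner product bound.

Suppose $a_m<1/4$, and let $k\ge1$ be the first index with $a_k<3/4$. Then $g_{k-1}=1$, so the entry is at most $-1$ wherever $y_k\le2$. This event has probability at least $1-a_k>1/4$. Hence $\|\nabla F\|\ge1/2$. ∎

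### 5.4 Proof of Lemma 2

Fix $y$. Call $(k,\ell)$ *live for $i$* if $a_k>1/2$ and $e^i_{k,\ell}<1/4$. For every other pair, the first two derivatives of $\Psi^i_{k,\ell}$ vanish at $y$. If $a_m\ge1/4$, no pair is live.

**Counting the live pairs.** Let $k^*$ be the largest $k<m$ with $a_k>1/2$. It exists because $a_0=1$. Define

$$\ell_i=\min\{\ell\ge1:\ \mathrm E[u_{k^*}\mid K_{i,\ell}]<1/4\}\le\bar\ell+1.$$

If $\ell_i\le\bar\ell$, then $\Pr(J_i=\ell_i)\ge2^{-\ell_i-1}$. Node $i$ then contributes at least $2^{-\ell_i}/32$ to the left side of (2) with $u=u_{k^*}$. Every other node has $2^{-\ell_i}\le1/(2n)$. Since $s\ge1$,

$$\sum_i2^{-\ell_i}\le9s.\tag{7}$$

If $(k,\ell)$ is live for $i$, then $k=k^*-j$ for some $j\ge0$. The $j$th summand of $e^i_{k,\ell}$ gives $\mathrm E[u_{k^*}\mid K_{i,\ell-j}]<1/4$. This is impossible for $\ell-j\le0$, because $a_{k^*}>1/2$. Hence $\ell-j\ge\ell_i$, and

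$$\sum_{\text{live}}2^{-\ell/2}\le\sum_{j\ge0}\ \sum_{\ell\ge\ell_i+j}2^{-\ell/2}\le12\cdot2^{-\ell_i/2}.\tag{8}$$

**Differentiating one live term.** Fix a direction $v$, put $v_0=0$, and let dots denote derivatives along $v$. Set

$$Q_{k,\ell}=\|v\|^2+\sum_{j=0}^{m-1-k}2^{\ell-j+1}\mathrm E\bigl[v_{k+j}^2\mathbf 1\{J_i=\ell-j\}\bigr]+2^\ell\,\mathrm E\bigl[v_{k+1}^2\mathbf 1_{A_{i,\ell}}\bigr].$$

Write $e=e^i_{k,\ell}$ and $Q=Q_{k,\ell}$. The unconditioned summands of $e$ involve distinct links, and $\Pr(J_i=\ell')\ge2^{-\ell'-1}$ for $1\le\ell'\le\bar\ell$. Therefore

$$\mathrm Ev_m^2+\sum_j\mathrm E[v_{k+j}^2\mid K_{i,\ell-j}]\le Q.$$

This gives $|\ddot e|\le CQ$. By Cauchy–Schwarz and $(\Gamma')^2\le C\Gamma$, it also gives $|\dot e|\le C\sqrt{eQ}\le C\sqrt Q$.

Thus each of the first two factors of $\Psi^i_{k,\ell}$ has its value, first derivative, and second derivative bounded by $1$, $C\sqrt Q$, and $CQ$. Since $\Pr(A_{i,\ell})\le C2^{-\ell}$, the corresponding bounds for the third factor are $C2^{-\ell}$, $C2^{-\ell}\sqrt Q$, and $C2^{-\ell}Q$. The product rule yields

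$$|\dot\Psi^i_{k,\ell}|\le C2^{-\ell}\sqrt{Q_{k,\ell}},\qquad|\ddot\Psi^i_{k,\ell}|\le C2^{-\ell}Q_{k,\ell}.\tag{9}$$

**Summing.** Since $Q_{k,\ell}\le2^{\ell+2}\|v\|^2$, inequalities (8) and (9) give

$$\|\nabla F_i-\nabla F\|\le C2^{-\ell_i/2}.$$

Squaring and applying (7) proves the dissimilarity bound.

For smoothness, we sum the three parts of $2^{-\ell}Q_{k,\ell}$ over the live pairs.

- The first contributes at most $12\|v\|^2$, by (8).
- For each fixed $j$, the events $\{J_i=\ell-j\}$ are disjoint as $\ell$ varies. The second part therefore contributes at most $\sum_{j\ge0}2^{1-j}\|v\|^2=4\|v\|^2$.
- The sets $A_{i,\ell}$ are disjoint, so the third contributes at most $\|v\|^2$.

By (9), $\|\nabla^2(F_i-F)\|\le C$. Lemma 1 completes the proof. ∎

### 5.5 Proof of Lemma 3

The functions $u_k$ and $w(y_k)$ are the same at $y$ and at $\Pi_{i,\tau}y$. So are all $g_k$ and $e^i_{k,\ell}$. Consider the term $(k,\ell)$ of (4).

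If $k+\ell\le\tau$, then (3) places every coordinate $(k+1,z)$ with $z\in A_{i,\ell}$ in $\mathcal V_i(\tau)$. The term is unchanged.

If $k+\ell>\tau$, we claim that $e^i_{k,\ell}=0$. First, $a_m=0$ because $m>\tau$. Next, for $z\in K_{i,\ell-j}$, (3) gives

$$k+j+h_i(z)\ge k+\ell>\tau.$$

Hence $u_{k+j}(z)=0$ whenever $k+j\ge1$. In the remaining case $k=j=0$, we have $\ell>\tau\ge\bar\ell$, so $K_{i,\ell}$ is empty. This proves the claim, and the term vanishes at both points. ∎

### 5.6 Proof of Lemma 4

Let $L_1-2$ be a common smoothness constant for $F$ and the $F_i$. Define $\widetilde F$ from $F$ as in (6). In this proof, $O(\cdot)$ refers to $\varrho\to\infty$ and is uniform in $d$ and $U$.

The gradients of $F$ and $F_i$ are bounded, so their values are $O(\varrho)$ on the support of $\chi$. Also, $\|\nabla\chi\|=O(1/\varrho)$ and $\|\nabla^2\chi\|=O(1/\varrho^2)$. The radial term in (6) is $1$-smooth. Hence $\widetilde F_i$ is $L_1$-smooth for large $\varrho$, and $f_i$ is $L$-smooth.

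Since $\widetilde F_i(0)\le0$ and $\widetilde F_i\ge-6m$, the choice of $m$ gives $f(0)-\inf f\le\Delta$.

Let $x$ be unsolved. If $\|\hat x\|>2\varrho$, then $\|\nabla\widetilde F(\hat x)\|\ge\varrho-O(1)$. Otherwise, put $t=(\|\hat x\|-\varrho)_+$ and $\gamma=\|\nabla F(U^\top\hat x)\|$. Lemma 1 gives $\gamma\ge1/2$ and

$$\|\nabla\widetilde F(\hat x)\|^2\ge\gamma^2-\frac{6\sqrt m}{\varrho}\gamma t+t^2\ge\left(1-\frac{9m}{\varrho^2}\right)\gamma^2.$$

In both cases, $\|\nabla\widetilde F(\hat x)\|\ge3/8$ for large $\varrho$.

By Lemma 2 and $|F_i-F|\le6m$, for large $\varrho$ we also have

$$\frac1n\sum_i\|\nabla\widetilde F_i-\nabla\widetilde F\|^2\le\frac{Cs}{n}.$$

Since $s\le cn$, the right side is at most $1/64$. The average of the $\nabla\widetilde F_i(\hat x)$ therefore has norm at least $1/4$, so $\|\nabla f(x)\|\ge4\varepsilon$.

The mean minimizes the average squared deviation, and $s\le cq$. Thus, at unsolved points,

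$$\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le256\varepsilon^2\frac{Cs}{n}\le\frac{q\varepsilon^2}{n}\le G^2+(B^2-1)\|\nabla f\|^2.$$

At all other points the local gradients coincide, by Lemma 2. ∎

### 5.7 Completing the Proof of Theorem 3

Suppose a family of algorithms as in Definition 2 uses at most $R$ rounds in expectation, where $\bar\ell+2\mu R<m$. Run it on (6), with exact oracles and a uniformly random isometry $U$.

Let $U_{k,z}$ be the orthonormal columns of $U$. The vector $y=U^\top\hat x$ then has entries

$$y_k(z)=\langle U_{k,z},\hat x\rangle/\sqrt{\Pr(z)}.$$

The times of the rounds may depend on $U$, so we consider all possibilities. For each $I\subseteq[T]$ with $|I|\le2R$, put $\tau_t=\bar\ell+\mu|I\cap[t-1]|$. Define the *$I$-run* by two changes to the execution:

1. Messages in iterations outside $I$ are replaced by silence.
2. In iteration $t$, the oracle of node $i$ uses $F_i\circ\Pi_{i,\tau_t}$ in place of $F_i$.

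By induction and (5), the history of node $i$ in the $I$-run, through its $t$th oracle answer, depends only on the seed and the columns indexed by $\mathcal V_i(\tau_t)$. The output depends only on the seed and the columns with $k<m$.

Call a query $x$ of node $i$ in iteration $t$ *bad* if $\|\hat x\|\le3\varrho$ and $|y_k(z)|\ge1$ for some $(k,z)\notin\mathcal V_i(\tau_t)$. Call an output bad if $\|\hat x\|\le3\varrho$ and $|y_m(z)|\ge1$ for some $z$.

Condition on the seed and on the columns, specified above, that determine such a point. Each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-m|\mathcal Z|$. For a uniform unit vector $u\in\mathbb R^{d'}$ and a fixed $x$ with $\|x\|\le1$, the event $|\langle u,x\rangle|\ge a$ has probability at most $2e^{-d'a^2/2}$. Hence the probability that any $I$-run has a bad query or output is at most

$$(T+1)^{2R}(nT+1)\cdot2m|\mathcal Z|\exp\!\left(-\frac{(d-m|\mathcal Z|)\min_z\Pr(z)}{18\varrho^2}\right).$$

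Since $T=e^{o(d)}$, this is at most $1/4$ for large $d$.

By Markov's inequality, the true run has at most $2R$ rounds with probability at least $1/2$. So, with probability at least $1/4$, its set $I$ of rounds has size at most $2R$ and the $I$-run has no bad point.

On this event, Lemma 3 and the cutoff $\chi$ show that the true and modified objectives agree near every query of the $I$-run. By induction the two runs coincide, so the output is unsolved. Lemma 4 gives $\mathbb E\|\nabla f(x_{\rm out})\|^2\ge4\varepsilon^2$ on average over $U$, and hence for some fixed $U$. This is a contradiction.

Therefore $\mathsf R(\mathcal G)\ge(m-\bar\ell)/(2\mu)$, which is at least $cN/\mu$ when $N\ge C\log n$. ∎

## 6 Proofs of Theorems 1 and 2

The following upper bounds are proved in Appendix B.

**Proposition 3.** *Let $N\ge1$. If $q\le n/2$, then $\mathsf S(\mathcal G)\le16Nr(2q)$. For every $q$, a graph with gap $\delta$ satisfies*

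$$\mathsf R(\mathcal G)\le C\bigl(N+\log(2+q)\bigr)\min\{n,\delta^{-1/2}\}.$$

*Proof of Theorem 1.* Connectivity gives $r(s)\le s$. The two bounds of Proposition 3 therefore give $\mathsf R\le CN\kappa$; when $q>n/2$, the second alone suffices.

For the lower bound, apply Proposition 1(4) with $a=\lfloor c_1\kappa\rfloor$, where $c_1$ is a small constant. The hypothesis $\kappa\ge C$ ensures $a\ge1$. The resulting graph has gap $\delta$, and $10a\le c\min\{q,n\}$. Theorem 3 gives $\mathsf R\ge cNa\ge c'N\kappa$. ∎

*Proof of Theorem 2.* Every round contains a message, so $\mathsf R\le\mathsf S$. The upper bound is Proposition 3.

For the first two lower bounds, take $s=cq$. If $s\le1$, then $r(s)=0$ and there is nothing to prove. Otherwise, apply Theorem 3 to parts 2 and 3 of Proposition 1. For the last lower bound, apply it to part 1. ∎

## Appendix A: Proof of Proposition 1

**Part 1.** Use singletons, and note that $|\mathcal B(i,t)|\le(D+1)^t$.

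**Part 2.** We use a truncated form of the clustering in [15, 16]. Let $r=r(s)\ge1$ and $V=\max_v|\mathcal B(v,r)|$. Balls of radius $r-1$ have fewer than $s$ nodes, so $2\le V\le s(D+1)$. Also, $|\mathcal B(i,t)|\le V^{\lceil t/r\rceil}$.

Put $\beta=4\ln V/r$. Draw independent exponential variables $X_v$ of mean one, and let $X'_v=X_v\mathbf 1\{X_v<4\ln V\}$. Assign each node $j$ to a center $v$ maximizing $X'_v-\beta\operatorname{dist}(v,j)$, breaking ties by index. Comparison with $v=j$ shows that the center is at distance less than $r$. Every part thus has fewer than $s$ nodes.

For $t\ge r$, at most $V^{2t/r}\le e^{2\beta t}$ parts meet $\mathcal B(i,t)$.

For $t<r$, there are at most $V$ such parts, and their centers lie in $Y=\mathcal B(i,2r)$. The event that $X'\ne X$ somewhere on $Y$ has probability at most $V^{-2}$, so it contributes at most one to the expected count. Outside this event, if the part of $v$ meets $\mathcal B(i,t)$, the triangle inequality gives

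$$X_v-\beta\operatorname{dist}(v,i)\ge\max_{u\in Y\setminus\{v\}}\bigl(X_u-\beta\operatorname{dist}(u,i)\bigr)-2\beta t.$$

An exponential variable satisfies $\Pr(X\ge a-b)\le e^b\Pr(X\ge a)$ for $b\ge0$. The displayed event therefore has probability at most $e^{2\beta t}$ times the probability that $v$ maximizes $X_u-\beta\operatorname{dist}(u,i)$ over $Y$. The latter probabilities sum to one. The expected count is thus at most $1+e^{2\beta t}\le2V^{8t/r}$.

**Part 3.** Let $r=r(s)$. Choose a maximal set of centers at pairwise distances at least $r$, and assign each node to a nearest center. Each part lies in a ball of radius $r-1$, so it has fewer than $s$ nodes.

The parts within distance $t$ of $i$ have their centers in $\mathcal B(i,t+r)$. This ball is covered by at most $(6(1+t/r))^p$ balls of radius $r/3$, each containing at most one center. The count is therefore at most $6^p2^{2pt/r}$.

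**Part 4.** There is $c_0>0$ such that, for every even $k\ge4$, some cubic graph on $k$ vertices has second Laplacian eigenvalue at least $c_0$. For large $k$, this follows from the expansion of random cubic graphs [19] and Cheeger's inequality. For the finitely many remaining values, any connected cubic graph will do.

Take such a graph with $k=2\lfloor n/(5a)\rfloor$. Then $k+\frac32ka\le n\le k+\frac92ka$. We can therefore replace each edge by a path with between $a$ and $3a$ interior nodes so that the total is exactly $n$. Assign each interior node to the nearer end of its path. This gives one part, of size at most $10a$, for each original vertex.

Let $g$ be a function on the new graph. Let $\mathcal E$ be the sum of its squared differences over the edges, and let $\bar g$ be its mean over the original vertices. Cauchy–Schwarz along the paths gives

$$\sum_{v\text{ original}}(g_v-\bar g)^2\le\frac{4a\mathcal E}{c_0},\qquad\sum_i(g_i-g_{v(i)})^2\le6a^2\mathcal E,$$

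where $v(i)$ is the original vertex in the part of $i$. Hence $\sum_i(g_i-\bar g)^2\le(12+80/c_0)a^2\mathcal E$. If $\mathcal L$ is the Laplacian of the new graph, then $W=I-\mathcal L/6$ is positive semidefinite and has gap $c/a^2$.

Finally, $\operatorname{dist}(i,j)\le t$ implies that $v(i)$ and $v(j)$ are within distance $t/a+4$ in the cubic graph. So at most $3^{t/a+5}\le3^52^{2t/a}$ parts meet $\mathcal B(i,t)$. ∎

## Appendix B: Proof of Proposition 3

For any $x$ and $g$, smoothness gives

$$\|\nabla f(x)\|^2\le2L\bigl(f(x)-f(x-g/L)\bigr)+\|g-\nabla f(x)\|^2.\tag{10}$$

**Relay SGD.** Run $t_0=\lceil8N\rceil$ steps with batch size $b$, and let $\mathcal A=t_0^{-1}\sum_{t<t_0}\mathbb E\|\nabla f(x^t)\|^2$. The node selected at step $t$ is independent of $x^t$. Summing (10) and using Assumptions 2 and 3 gives

$$\mathcal A\le\frac{\varepsilon^2}{4}+\frac{n}{|Y|}\bigl(G^2+(B^2-1)\mathcal A\bigr)+\frac{n}{b|Y|}\bigl(\sigma^2+M^2G^2+M^2B^2\mathcal A\bigr).$$

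Suppose $\mathcal A>\varepsilon^2$. The first term is less than $\mathcal A/4$. The second is at most $q\mathcal A/|Y|\le\mathcal A/2$. The third is at most $\mathcal A/4$ for a batch size that depends only on the parameters. This is a contradiction, so $\mathcal A\le\varepsilon^2$.

The number of messages is at most $2r(2q)(t_0-1)\le16Nr(2q)$.

**Gradient tracking.** A suitable $P$ is given by a Chebyshev polynomial in $W$ of degree $O(\delta^{-1/2})$, or by exact averaging along a spanning tree in $O(n)$ rounds.

First suppose the gradients are exact. Let $\alpha_t$ and $\beta_t$ be the root mean square deviations of the rows of $LX^t$ and $Y^t$ from their respective averages. Put $\gamma_t=\|\nabla f(\bar x^t)\|$.

The average row of $Y^t$ is $\bar y^t=\frac1n\sum_i\nabla f_i(x_i^t)$. Hence $\|\bar y^t-\nabla f(\bar x^t)\|\le\alpha_t$ and $\bar x^{t+1}=\bar x^t-\bar y^t/L$. The updates give

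$$\alpha_{t+1}\le\tfrac18(\alpha_t+\beta_t),\qquad\beta_{t+1}\le\tfrac18(\beta_t+\alpha_{t+1}+2\alpha_t+\gamma_t).$$

For $\nu_t=\alpha_t+\beta_t$, it follows that $\nu_{t+1}\le\nu_t/2+\gamma_t/8$. Squaring and summing yields

$$\sum_{t<t_0}\nu_t^2\le2\nu_0^2+\frac1{16}\sum_{t<t_0}\gamma_t^2.$$

Since $\gamma_0^2\le2L\Delta$ and $N\ge1$, Assumption 3 bounds the initial mean square deviation of the gradients by $qL\Delta$. The choice of $Y^0$ then gives $\nu_0^2\le L\Delta$. Summing (10), we obtain

$$\sum_{t<t_0}\gamma_t^2\le2L\Delta+\sum_{t<t_0}\nu_t^2,\qquad\text{so}\qquad\sum_{t<t_0}\gamma_t^2\le5L\Delta.$$

With $t_0=\lceil20N\rceil$, the root mean square gradient at the output is at most $\varepsilon/2$.

It remains to allow noise. These estimates and Assumptions 1 and 3 bound all local gradients along the exact run in terms of the parameters alone. The updates are Lipschitz, and there are only $t_0$ of them. By Assumption 2 and induction on $t$, the run with batch size $b$ stays within mean square distance $O(1/b)$ of the exact run, uniformly over dimensions and instances. A large enough $b$ therefore gives error at most $\varepsilon^2$ with no additional rounds. ∎

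## References

[1] N. Singh, D. Data, J. George, S. Diggavi. SQuARM-SGD: Communication-efficient momentum SGD for decentralized optimization. arXiv:2005.07041, 2020.

[2] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[3] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[4] H. Sun, M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. IEEE Trans. Signal Processing, 2019.

[5] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

[6] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, P. Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. NeurIPS, 2022.

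[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[8] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[9] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[10] Y. Takezawa, X. Jiang, A. Rodomanov, S. Stich. Exploiting similarity for computation and communication-efficient decentralized optimization. arXiv:2506.05791, 2025.

[11] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. NeurIPS, 2024.

[12] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

[13] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

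[14] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[15] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.

[16] G. Miller, R. Peng, A. Vladu, S. C. Xu. Improved parallel algorithms for spanners and hopsets. SPAA, 2015.

[17] B. Johansson, M. Rabi, M. Johansson. A randomized incremental subgradient method for distributed optimization in networked systems. SIAM J. Optimization, 2009.

[18] P. Di Lorenzo, G. Scutari. NEXT: In-network nonconvex optimization. IEEE Trans. Signal and Information Processing over Networks, 2016.

[19] B. Bollobás. The isoperimetric number of random regular graphs. European J. Combinatorics, 1988.
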